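# A Simpler Proof of the Update Bounds for Cache-Oblivious B-Tree Structures

Claude

*Autonomous unpublished manuscript*

**Abstract.** The CORoBTS data structure of Ondráček and Mička stores a search tree whose leaves lie at one fixed depth and whose arities lie between constants $a\ge2$ and $b$. It keeps the $N$ vertices in van Emde Boas order inside a packed-memory array. Their main theorem gives linear space, optimal searches, and insertion or removal of a subtree of size $S$ in amortized $O(S(\log^2N)/B+\log_BN\cdot\log\log S+1)$ block transfers and $O(S\log^2N)$ time.

We give a shorter proof of this theorem, including the bounds for initialization and subtree rebuild. The representation and interface are unchanged, but the update procedures are new. The order and arities of the vertices determine all pointers, so we let an ordinary packed-memory array move the vertices and restore the pointers afterwards. This removes both the cache analysis of depth-first search and the batched packed-memory array. If a search can start at any ancestor of its target, the factor $\log\log S$ can also be dropped.

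## Introduction

In the *cache-oblivious model* of Frigo et al. [FLPR99], data travel between main memory and an optimally managed cache in blocks of size $B$. The algorithm knows neither $B$ nor the cache size, and its *I/O complexity* is the number of transferred blocks.

Prokop's *van Emde Boas (vEB) layout* [Pro99] supports searches in a static tree with $O(\log_BN+1)$ transfers. Bender, Demaine and Farach-Colton [BDFC05] made it dynamic by storing it in a *packed-memory array (PMA)*, which goes back to Itai, Konheim and Rodeh [IKR81]. Brodal, Fagerberg and Jacob [BFJ02] instead embedded a dynamic tree in a static one. Both structures dictate how the tree is balanced.

Ondráček and Mička [OM22] leave the shape of the tree to the user. Their structure, CORoBTS, uses a vEB layout with a parameter $0<\varepsilon\le1/2$, as in the persistent array of Davoodi et al. [DFIÖ14]. For searchable $(a,b)$-ary trees with all leaves at a fixed depth, it inserts or removes a subtree of size $S$ with amortized I/O complexity

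$$O\big(S(\log^2N)/B+(\log_BN\cdot\log\log S)/\varepsilon+1\big).$$

When a subtree is rebuilt, the factor $\log^2N$ is paid only for changes in the sizes of its levels.

The difficulty is that the PMA moves vertices, and a vertex has no pointer to its parent. The original proof, the only one we know of, changes the PMA into a four-phase batch procedure that announces its moves in advance. A depth-first search then visits the affected vertices and their ancestors. Its analysis needs a seven-part lemma on the shapes of memory intervals, a classification of partially read blocks and a three-colouring of the visited vertices. Two further procedures compute the addresses in a new subtree.

We repair the pointers after the moves, without knowing where any vertex used to be. A vEB layout consists of a top tree followed by its bottom trees, like an operator followed by its operands, so it can be parsed backwards with a stack. We can afford an extra pass over each top tree, because it has no more vertices than outgoing edges. The same count shows that a preorder list can be converted to the layout by linearly many stack operations. The few remaining accesses follow a path or scan memory next to one. The result is Theorem 12, which has the same dependence on $\varepsilon$ as the original. It needs a constant number of cache blocks, where the original analysis keeps $O(\varepsilon^{-2})$.

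Several ingredients are not new. Lemma 4 is essentially the standard search bound, and Lemma 5 is from [OM22]; we reprove both. That paper also examines two memory-consecutive vertices as we do in Lemma 6, and it reads a preorder list backwards to count subtree sizes. Evaluating prefix expressions with a stack is classical. Recovering a tree from positions or arities underlies the pointer-free representations of [BFJ02] and of Jacobson [Jac89]. The only result we use without proof is the classical PMA.

## 1 Overview

**Terminology.** Trees are rooted and ordered. The depth of a vertex $w$ is $d(w)$, with the root at depth $0$, and the height $h(T)$ is the number of levels of $T$. *Left* and *right* refer to the order within a level, *before* and *after* to the order in memory. A *memory interval* is a set of vertices that are consecutive in memory when blank cells are ignored.

A cell holds one vertex and a block holds $B\ge2$ cells. Logarithms are binary, and $\log\log S$ is read as at least $1$. The cache holds a sufficiently large constant number of blocks. Constants may depend on $b$ and on the size of a vertex, but never on $\varepsilon$.

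**Interface and Invariants.** These are as in [OM22]. The stored tree $\mathcal T$ has $N$ vertices and fixed height $H$. All leaves have depth $H-1$, and internal vertices have between $a$ and $b$ children, where $2\le a<b$. Hence $H\le\log(N+1)$. The record of a vertex contains its depth, arity, child pointers and a constant amount of other data.

Whenever an update begins, the tree must be *searchable*: given the data of a vertex $x$, we can descend from the root to $x$, obtaining the index of each next child in constant time from the data on the path and $O(1)$ working memory.

An update names a vertex $v$ and replaces the subtrees of some consecutive children of $v$ by other subtrees, preserving the invariants. It is an *insertion* if there is no old subtree, a *removal* if there is no new one, and a *rebuild* otherwise. The new vertices are supplied in preorder with their depths, which is the output of the simulated depth-first search of [OM22]. Their data may be filled in later.

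**Sweeps.** A *sweep of length $n$* is a computation of $O(n)$ steps that accesses memory through a constant number of heads, each moving by at most one cell per step. Scans and stack operations, including those on the call stack, are sweeps. So is generating the preorder list of a complete $a$-ary tree.

**Observation 1** (sweep complexity). *A sweep of length $n$ has I/O complexity $O(n/B+1)$.*

Indeed, if we cache the last two blocks visited by each head, a head that has just loaded a neighbouring block needs at least $B$ steps to load another.

## 2 Van Emde Boas Memory Layout

Throughout this section, consecutive vertices are separated by $O(1)$ blank cells.

**Definition 2** (vEB layout). The range of levels $[0,H)$ is a *band*. A band $[c,e)$ with at least two levels is *cut* at $d=c+\max(1,\lfloor\varepsilon(e-c)\rfloor)$ into the bands $[c,d)$ and $[d,e)$. A *piece* is a connected component of the part of $\mathcal T$ within a band, and its *leaves* are its vertices on the last level of the band. The cut divides a piece $R$ into a *top tree* $R_0$ and *bottom trees* $R_1,\dots,R_m$, numbered from the left. The layout of $R$ is the concatenation of the layouts of $R_0,R_1,\dots,R_m$.

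Each level $d\ge1$ is the cut of exactly one band, which we denote by $[c[d],e[d])$. Thus each non-root vertex $w$ is the root of a bottom tree of exactly one piece, called the *owner* of $w$. We keep the arrays $c$ and $e$, and we store $c[d(w)]$ in the record of $w$.

**Observation 3** (basic properties).

- (a) *A piece is a memory interval that starts with its root and ends with its rightmost leaf. Any two pieces are nested or disjoint. Ancestors are stored before descendants, and each level is stored from left to right.*
- (b) $\varepsilon h(R)/2\le h(R_0)\le h(R)/2$.
- (c) $|R_0|\le m$.

Parts (a) and (b) follow from the definition. For (c), the arities in $R_0$ sum to $|R_0|-1+m$, and each is at least $2$. The inequality remains true if one of them is $1$.

Put $\lambda(s)=1+s/(\varepsilon\log B)$, and note that $s/B\le\lambda(s)$. A piece is *small* if its height is at most $1+\log_bB$, and *large* otherwise. A small piece has at most $2B$ vertices, so it meets $O(1)$ blocks. By (b), the top and bottom trees of a large piece have height $\Omega(\varepsilon\log B)$.

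**Lemma 4** (search complexity). *A downward path of $s$ vertices meets $O(\lambda(s))$ blocks. Memory intervals with $n$ vertices in total, each containing a vertex of this path, meet $O(n/B+\lambda(s))$ blocks.*

*Proof.* The maximal small pieces partition $\mathcal T$. Unless $\mathcal T$ is small, each has height $\Omega(\varepsilon\log B)$. The path crosses all those it meets from root to leaf, except possibly the first and the last. This proves the first claim.

An interval of $t$ cells containing a path vertex meets at most $t/B$ blocks besides the block of that vertex and its two neighbours. Summing over the intervals proves the second claim. ∎

These bounds are therefore also the I/O complexity of visiting any of those vertices in increasing or decreasing memory order.

### 2.1 Position of vertices in memory and in tree

Fix an internal vertex $v$, and let $R^1\subset\dots\subset R^L$ be the pieces that contain $v$ in their top tree. Put $d_1=d(v)+1$ and $d_{i+1}=e[d_i]$.

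**Lemma 5** (subtrees in memory). *Let $F$ consist of the subtrees of one or more consecutive children of $v$, and let $I_i$ be its part on the levels $[d_i,d_{i+1})$. Then $d_{L+1}=H$, and $I_i$ is a run of consecutive bottom trees of $R^i$. In particular, $I_1,\dots,I_L$ are memory intervals stored in this order, and $I_i$ extends from the leftmost vertex of $F$ on level $d_i$ to the rightmost one on level $d_{i+1}-1$. Moreover, $2^L\le h(F)+1$, so $L=O(\log\log|F|)$.*

*Proof.* Go through the pieces containing $v$, from $\{v\}$ up to $\mathcal T$. The lower end of the band changes exactly when the current piece is the top tree of the next one, and it then moves from the cut $d$ to $e[d]$. So the bottom trees of $R^i$ occupy the levels $[d_i,d_{i+1})$, and $d_{L+1}=H$. These bottom trees contain all descendants of $v$ on those levels, and the ones rooted in $F$ are consecutive. The order of the intervals follows from $R^i\subseteq R^{i+1}_0$.

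By Observation 3(b), $d_{i+1}-d_i\ge h(R^i_0)\ge d_i-d(v)$. Thus $d_i-d(v)$ at least doubles at each step, going from $1$ to $h(F)+1$. ∎

We will also need to list consecutive leaves of a piece $Q$. The *leaf walk* starts at a vertex $u$ that is the root or a leaf of $Q$. From a leaf of $Q$ it moves to the next vertex in memory. From any other vertex it moves to the first child.

**Lemma 6** (leaf walk). *If the pointers within $Q$ are correct, the walk reaches the leaves of $Q$ one by one from left to right, beginning with the leftmost leaf under $u$. Reaching $n$ leaves takes time $O(n+h(Q))$ and has I/O complexity $O(n/B+\lambda(h(Q)))$.*

*Proof.* Number the leaves of $Q$ from the left, and let those under a vertex $w$ have the numbers $\mathrm{lo}(w),\dots,\mathrm{hi}(w)$. We claim that if $w'$ directly follows $w$ in the layout of $Q$, then

$$\mathrm{lo}(w')\le\mathrm{hi}(w)+1.\tag{1}$$

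Let $R$ be the smallest piece containing both vertices. Then $w$ is the rightmost leaf of some $R_i$ and $w'$ is the root of $R_{i+1}$. If $i\ge1$, the two trees stand side by side and (1) is an equality. If $i=0$, then $w'$ is on the leftmost branch of $R$, so $\mathrm{lo}(w')\le\mathrm{lo}(w)$. This proves (1).

Now let $w$ be the leaf number $j$. The leaves under $w'$ are stored after $w$, so (1) gives $\mathrm{lo}(w')=j+1$. Hence the walk skips no leaf.

Let $z$ be the number of the $n$-th leaf reached, and let $\pi$ be the path from the root of $Q$ to that leaf. Let $W$ consist of the vertices $w\in Q$ that are stored at or after $u$ and satisfy $\mathrm{hi}(w)<z$. The set $W$ is closed under taking children in $Q$ and contains $n-1$ leaves, so $|W|<2n$.

The walk moves forwards in memory and visits only vertices with $\mathrm{lo}\le z$, so it stays in $W\cup\pi$. By (1), the memory successor of a vertex of $W$ also lies in $W\cup\pi$. Therefore $W\cup\pi$ consists of memory intervals that end on $\pi$, and Lemma 4 applies. ∎

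### 2.2 Recovering pointers from the order

Call a child-pointer field in use a *slot*. List the slots of the leaves of a top tree $R_0$ in memory order. By Observation 3(a), **the $j$-th of them must point to the root of $R_j$**. This determines every pointer.

Suppose the records are in vEB order and only their pointers may be wrong. Let $P$ be a memory interval with first vertex $x$ and last vertex $y$. We repair the pointers leading into $P$ in two phases, using one stack. A stack entry holds the address of a vertex, its depth $d$ and the value $c[d]$.

**Phase 1.** Scan $P\setminus\{x\}$ backwards. At each vertex $w$:

1. While the owner $R$ of the top entry is rooted at $w$, pop all entries owned by $R$ and write them into the first slots of the leaves of $R_0$. Find these slots by scanning forwards from $w$, and then return to $w$.
2. Push $w$.

**Phase 2.** Search for $x$, recording the path and its child indices, and correct the pointer to $x$ unless $x$ is the root. Then empty the stack one owner $R$ at a time, writing its entries into successive slots of the leaves of $R_0$. Find these slots by a leaf walk in $R_0$:

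- If $x\in R_0$, start the walk at the root of $R$ and begin with the first slot.
- Otherwise, start at the leaf where the recorded path leaves $R_0$, and begin after the slot that the path uses.

**Lemma 7** (pointer repair). *Suppose that the pointers to all vertices before $x$ are correct and that we can search for $x$. Then the procedure corrects all pointers to vertices of $P$ and changes no others. It takes time $O(|P|+H)$ and has I/O complexity $O(|P|/B+\lambda(H))$.*

*Proof.* The following invariant holds whenever the scan arrives at a vertex $w$, including $w=x$:

> The stack contains exactly those vertices of $P$ after $w$ whose owner contains $w$, in memory order from the top.

It is preserved because a piece containing $w$ also contains the predecessor of $w$ unless it is rooted at $w$.

The owners on the stack all contain $w$, so they are nested. If $R\subsetneq R'$ are two of them, then $R$ lies in the top or bottom tree of $R'$ that contains $w$, while the entries of $R'$ are roots of later bottom trees. The stack is therefore grouped by owner, smallest first, and the owners rooted at $w$ are on top. The groups are distinguished by their depths $d$, and an owner is rooted at $w$ exactly when $c[d]=d(w)$.

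If $w\in R_i$ for some $i\ge0$, the entries of $R$ are the roots of $R_{i+1},R_{i+2},\dots$, as far as these lie in $P$. Both phases thus write them into the right slots. Lemma 6 applies to each walk in Phase 2: every non-root vertex of $R_0$ is before $x$, equals $x$, or lies in $P$ and has a smaller owner, so the pointer to it is already correct.

In Phase 1, an owner $R$ takes $O(|R_0|)$ steps. If $y\notin R$, we pop the roots of all its bottom trees, and these pops pay for the steps by Observation 3(c). If $y\in R$, then $y$ lies in a bottom tree of $R$, and so does every smaller piece containing $y$. The top trees of these owners are therefore disjoint subsets of $P$. Hence Phase 1 is a sweep of length $|P|$.

In Phase 2, the search costs $O(\lambda(H))$ transfers. The starting points of the walks move upwards along the recorded path, so reading the path and the stack is a sweep of length $|P|+H$. It remains to bound the walks.

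A piece properly contained in $R$ has height at most $h(R)-h(R_0)$. Since the owners are nested, $\sum_Rh(R_0)\le H$. With Lemma 6, this gives the time bound. The small owners all lie in one small piece, whose $O(1)$ blocks we keep in the cache. A large owner has $h(R_0)=\Omega(\varepsilon\log B)$, so if it has $n_R$ entries, its walk costs

$$O\big(n_R/B+h(R_0)/(\varepsilon\log B)\big)$$

transfers. These terms sum to $O(|P|/B+\lambda(H))$. ∎

### 2.3 Building the (sub)tree

We are given the preorder list of a tree and a list of destination cells, one per vertex. We treat the preorder list as a stack `In` with the last vertex on top.

The call `Build(c,e)` expects the preorder list of a piece $R$ with band $[c,e)$ on top of `In`, with all pointers that leave $R$ already set. It consumes this list, writes the layout of $R$ from back to front, and returns the address of the root.

```
Build(c, e):
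    if e = c + 1:
        pop a record from In and write it to the last unused destination
        return the address of that destination
    d ← the cut of [c, e)
    repeat
        A ← empty list
        while the top of In has depth ≥ d:  prepend Build(d, e) to A
        pop w from In
        if w has depth d − 1:  make A the child list of w
        push w on the stack Side
    until w has depth c
    move the records pushed by this call from Side back to In
    return Build(c, d)
```

**Lemma 8** (complexity of building). *For a tree with $n$ vertices, `Build` writes its layout with correct pointers. Apart from the writes to the destinations, it is a sweep of length $n$. This holds for any rule of cutting bands, and also if the root has only one child.*

*Proof.* The preorder list of $R$ is that of $R_0$ with each leaf followed by the lists of the bottom trees below it. By induction, the loop writes $R_m,\dots,R_1$, gives each leaf of $R_0$ the addresses of its children, and sets $R_0$ aside. The last call writes $R_0$ in front of the bottom trees.

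Excluding its recursive calls, the call for $R$ performs $O(|R_0|+m)=O(m)$ stack operations, by Observation 3(c). Every non-root vertex has one owner, so the values $m$ sum to $n-1$. Call frames have constant size because $|A|\le b$. ∎

To build a forest of sibling subtrees under $v$, we add a copy of $v$ as its root and give the copy a scratch cell as its destination. We cut each range $[d(v),d_{i+1})$ at $d_i$, and all other bands as usual. The output is the copy, holding the addresses of the new roots, followed by the intervals $I_1,\dots,I_L$ of Lemma 5.

## 3 Packed-Memory Array

We use the PMA in its standard form.

**Theorem 9** (PMA [IKR81, BDFC05]). *A sequence of $n$ records can be kept in order in $O(n)$ cells, with $O(1)$ blank cells between neighbours. Initialization takes a constant number of scans. Given the address of a record, we can delete it or insert a new record after it. The operation rewrites an interval of cells around that address, its* window*, by a constant number of interleaved scans. When the array is resized, the window is the whole array. The amortized length of the window is $O(\log^2n)$.*

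**Observation 10** (updates at one place). *Consider successive insertions or deletions directly after one record $z$, with windows of total length $K$. They form a sweep of length $K$ and affect a single interval of $O(K)$ cells containing $z$.*

To see this, enlarge each window by $O(1)$ cells so that it contains $z$. The record $z$ stays inside the window during the operation, so consecutive windows overlap.

## 4 The CORoBTS Data Structure

We store $\mathcal T$ in vEB order in a PMA. The root is the first record.

### 4.1 Initialization

A recursion over the bands fills the arrays $c$ and $e$ from left to right. One pass over the preorder list copies $c[d(w)]$ into each non-root record $w$. This pass is a sweep, because the depth changes by at most $2N$ in total along the list. We then initialize a PMA with $N$ placeholders and overwrite them using `Build`. All of this is a sweep of length $N$. A rebuild of the whole tree is handled in the same way.

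### 4.2 Subtree insertion, removal and rebuild

One procedure serves all three updates. It replaces a forest $F$ under $v$ by a forest $F'$, where one of the two may be empty. Let $n_i$ and $n_i'$ be their numbers of vertices on the levels $[d_i,d_{i+1})$ of Lemma 5, and put

$$k=\sum_{i=1}^L|n_i-n_i'|,\qquad l=|\{i:n_i\ne n_i'\}|.$$

These are the rebuild parameters of [OM22]. They can only grow if every level is counted separately.

By Lemma 5, the update replaces one run of bottom trees in each $R^i$ by another. The rest of the order does not change.

1. **Locate.** Read the $d_i$ from the array $e$. In one pass over the list of $F'$, count the $n_i'$ and copy the values of $c$ into the records. If $F$ is nonempty, find its intervals along its two outer branches and scan them to count the $n_i$. If $F$ is empty, the new intervals will adjoin those of a neighbouring sibling subtree, so we follow the nearer outer branch of that subtree. Let $z_i$ be the record directly before the place of the $i$-th interval. Store the addresses of $v,z_1,\dots,z_L$ in a table.

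2. **Resize.** For each $i$ in turn with $n_i\ne n_i'$, insert or delete $|n_i-n_i'|$ records directly after $z_i$, using ordinary PMA operations. The table is sorted by address, so the scans that move records can keep it up to date with one more head. Note the affected intervals of Observation 10. If the array was resized, note just the whole array.

3. **Build.** If $F'$ is nonempty, list the cells of the $n_i'$ records following each $z_i$, and build $F'$ in these cells. Update the child list of $v$, keeping a copy of its old record.

4. **Repair.** Sort the affected intervals and merge those that overlap. Go through them in memory order. In each, skip any leading vertices of $F'$, whose address ranges are known from Step 3, and apply Lemma 7 to what remains.

**Lemma 11** (update complexity). *The procedure is correct. Let $n=|F|+|F'|$, let $h=H-d_1$ be the height of the forests, and let $K$ be the total length of the PMA windows. The time is $O(n+K+lH)$ and the I/O complexity is*

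$$O\big((n+K)/B+\lambda(h)+l\cdot\lambda(H)\big).$$

*Proof.* The records $z_i$ are distinct and remain directly before their intervals during Step 2. If $F$ or $F'$ is empty, this holds because $v$ has another child, whose intervals separate the places of the updates. Otherwise it holds because the last record of each interval is never deleted. So after Step 3 the array holds the new tree in vEB order.

At that point a pointer can be wrong only if it leads to an old vertex that has moved, and every such vertex lies in an interval passed to Lemma 7. When we reach an interval with first vertex $x$, the pointers to all earlier vertices are therefore correct. The vertex $x$ and its ancestors are old vertices with unchanged data. We can thus search for $x$ as in the old tree, using the old record at $v$ and shifting the resulting child index if necessary. The assumptions of Lemma 7 are met.

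Steps 1 and 3 consist of sweeps of length $O(n)$ and a constant number of monotone passes over $O(n)$ vertices, in intervals touching a path of $h$ vertices. By Lemmas 4 and 8, they cost $O(n/B+\lambda(h))$ transfers. Step 2 consists of a pass over the table and $l$ sweeps of total length $K$. In Step 4, sorting and merging is a sweep of length $O(L^2)=O(h)$. Lemma 7 is then applied to at most $l$ intervals with $O(K)$ vertices in total. The running times add up in the same way. ∎

**Theorem 12** (CORoBTS; Ondráček and Mička). *Let $0<\varepsilon\le1/2$. A searchable tree satisfying the invariants of Section 1 can be maintained in vEB order in linear space with the following bounds. For an update, $N$ is the larger of the tree sizes before and after it.*

- (a) *A search takes time $O(\log N)$ and has I/O complexity $O((\log_BN)/\varepsilon+1)$.*
- (b) *Initialization takes time $O(N)$ and has I/O complexity $O(N/B+1)$.*
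- (c) *Inserting or removing a subtree of size $S$ takes amortized time $O(S\log^2N)$ and has amortized I/O complexity*
$$O\big(S(\log^2N)/B+(\log_BN\cdot\log\log S)/\varepsilon+1\big).$$
- (d) *Rebuilding one or more adjacent sibling subtrees into subtrees of total size $S$ takes amortized time $O(S+k\log^2N)$ and has amortized I/O complexity*
$$O\big(S/B+k(\log^2N)/B+l(\log_BN)/\varepsilon+\varepsilon^{-2}\big).$$

*Proof.* The PMA and the workspace form a constant number of arrays of $O(N)$ cells. This gives the space bound, and also all I/O bounds when $N\le B$. So assume $N>B$, in which case $\lambda(H)=O((\log_BN)/\varepsilon)$.

Part (a) is Lemma 4, and (b) was shown in Section 4.1. For the updates we use Lemma 11, where $K=O(k\log^2N)$ amortized by Theorem 9. The time bounds follow because $l\le k$.

In (c), we have $n=k=S$, and $1\le l=L=O(\log\log S)$ by Lemma 5. The term $\lambda(h)$ is absorbed by $l\cdot\lambda(H)$.

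In (d), we have $n\le2S+k$, so it remains to bound $\lambda(h)$. Put $t=h/\log B$. Then $\lambda(h)=1+t/\varepsilon\le1+t^2+\varepsilon^{-2}$. If $t\ge1$, then $t^2=O(B^{t-1})=O(S/B)$, because $B^t=2^h\le S+1$. Hence $\lambda(h)=O(S/B+\varepsilon^{-2})$. ∎

## 5 A Variant and Future Work

This section is not needed for Theorem 12. The factor $\log\log S$ in part (c) comes from starting every search of Step 4 at the root. It can be avoided under a slightly stronger form of searchability, which ordinary keys satisfy.

**Theorem 13** (local searches). *In the setting of Theorem 12, suppose that the search for a vertex can start at any of its ancestors. Then a subtree of size $S$ can be inserted or removed with amortized I/O complexity $O(S(\log^2N)/B+(\log_BN)/\varepsilon+1)$.*

*Proof.* It suffices to perform Steps 2 and 4 with $O(K/B+\lambda(H))$ transfers. By Observation 3(b), the heights of $R^1,\dots,R^L$ at least double at each step, so they sum to at most $2H$. A large piece has height $\Omega(\log B)$, and therefore

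$$\sum_{R^i\text{ large}}\lambda(h(R^i))=O(\lambda(H)).\tag{2}$$

In Step 2, this sum pays for the jumps to those $z_i$ for which $R^i$ is large. The other $z_i$ lie in one small piece, so a head could visit them in turn with $O(B)$ extra steps. Their sweeps together cost $O(K/B+1)$ transfers.

Let $P_1,\dots,P_q$ be the merged intervals of Step 4 in memory order, before any vertices are skipped. Each contains some $z_i$. We repair $P_1$ and $P_q$ as before. Once $P_1$ is repaired, the pointers to $v$ and its ancestors are correct, and one search for $v$ records the roots of all the $R^i$.

For $1<j<q$, choose a record $z_i\in P_{j+1}$. The interval $P_j$ lies between $v$ and $z_i$, and hence inside $R^i$. The chosen indices $i$ increase with $j$. Since $R^i$ is itself a tree in vEB layout, we can apply Lemma 7 within it, searching from its root. This costs $O(|P_j|/B+\lambda(h(R^i)))$ transfers. For large $R^i$, the additive terms are bounded by (2). The calls with small $R^i$ are consecutive and use only one small piece and $O(B)$ cells of workspace, so they cost $O(1)$ transfers together. ∎

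We have not reproved the depth-first search theorem of [OM22], which is of independent interest, or their application to persistent arrays. That application relies on finer statements about preloaded blocks, and it would be interesting to see whether the present procedures simplify it too.
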